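# Beyond Double Robustness: Root-N Causal Inference with an Unknown Disentangled Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

Double-robust methods estimate a treatment effect when either the outcome function or the propensity score can be learned. We show that root-$N$ inference remains possible when neither can. Suppose that one of $M$ candidate invertible encoders splits the covariates into an outcome block, a treatment block, and a $d$-valued bottleneck that makes the two sides conditionally independent. No structure is assumed within the blocks. We prove that the average treatment effect can be estimated with error $O\{N^{-1/2}+(\log M+d\log N)/N\}$. When the second term is negligible, the estimator is asymptotically normal and has the worst-case risk of a randomized trial. The dependence on $M$ is optimal, and the bound extends to approximate independence and continuous bottlenecks. If the bottleneck is an unknown set of a fixed number of the $p$ binary covariates, the minimax rate is $N^{-1/2}+(\log p)/N$. Without invertibility, uniformly consistent estimation is impossible even with two candidates. The results are information-theoretic, and our estimators are not computationally efficient.

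## 1 INTRODUCTION

Many decisions in medicine and public policy rest on treatment effects estimated from observational data. The obstacle is confounding: some features influence both who is treated and what happens afterwards. A health record may contain thousands of features that affect only a physician's choice and thousands that affect only recovery. The two groups may be linked by a small summary, such as disease stage. Adjusting for that summary would remove the bias, but the analyst does not know what it is.

Representation learning aims to find such a summary (Shalit et al., 2017). Zeng et al. (2020) proposed *double-robust representations*, which should give a consistent estimate if they capture either the outcome function or the propensity score. Their analysis holds the representation fixed, and their prediction bound assumes that it is invertible. Their simulations also vary how many features the outcome and the treatment share. This raises a broader question. Is it enough for the *shared* part to be simple, when both nuisance functions are too complex to learn and the representation itself is unknown?

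The usual strategies fail here. Predictive accuracy does not reveal which representation removes confounding. Conditional independence between unrestricted blocks cannot be tested with uniform power. Adjusting for two candidate summaries together can create collider bias. To our knowledge, even consistency with two candidates was open.

We make three contributions. (i) We prove an oracle inequality over any countable class of invertible representations. The cost of learning the representation is its description length divided by $N$, so it does not appear at first order. (ii) We obtain the minimax rate when a few unknown covariates separate treatment from outcome, although the $2^p$ ways to divide the other covariates are too many to learn. (iii) We prove matching lower bounds in the number of candidates, and show that invertibility cannot be dropped.

## 2 BACKGROUND

### 2.1 Setup and Assumptions

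We observe $N\ge3$ independent copies of $Z=(X,T,Y)$. The covariates $X$ lie in a standard Borel space, the treatment $T$ is binary, and $Y=Y(T)$ with potential outcomes $Y(0),Y(1)\in[0,1]$. Let $P$ be the joint law of these variables. The target is the average treatment effect (ATE), $\tau=E\{Y(1)-Y(0)\}$. The laws of $Z$ that we consider are dominated by one $\sigma$-finite measure $\nu$. No bound depends on $\nu$ or on the covariate space. Fix $\eta\in(0,1/8]$.

**Assumption 1 (Overlap and nondegeneracy).** $\eta\le P(T=1\mid X)\le1-\eta$, and $E\operatorname{Var}(Y\mid X,T)\ge\eta$.

**Definition 1 (Disentangled representation).** A representation $\Phi$ consists of an injective Borel map $X\mapsto(A,B,C)$ into a product of standard Borel spaces, and a quantizer $q=q(C)\in\{1,\dots,d\}$. It *separates* $P$ if
$$\{Y(0),Y(1),A\}\perp\!\!\!\perp(T,B)\mid C. \tag{1}$$

We call $A$ the outcome block, $B$ the treatment block and $C$ the bottleneck. Separation implies ignorability given $X$. It allows the propensity score to be an arbitrary function of $(B,C)$ and the outcome function to be an arbitrary function of $(A,C)$. Neither can be estimated uniformly consistently, even when $\Phi$ is known.

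We do not require (1) to hold exactly. Write $\mathcal L$ for a conditional law and $H^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$. Let $P'$ be obtained from $P$ by making the two sides of (1) independent given $C$, and let $\varepsilon_0=\mathrm{TV}(P,P')$. The *defect* of $\Phi$ is
$$\varepsilon(P,\Phi)=\varepsilon_0+E\,H^2\{\mathcal L(T,B\mid A,C),\mathcal L(T,B\mid q)\}+E\,H^2\{\mathcal L(Y,A\mid T,B,C),\mathcal L(Y,A\mid T,q)\}. \tag{2}$$
Under (1), the first term vanishes and the other two measure what quantization loses. If also $q=C$, the defect is zero.

### 2.2 Related Work

**Double robustness.** For a propensity model $e$ and an outcome model $f$, the augmented score of Robins et al. (1994) is
$$\varphi(e,f)(Z)=f(X,1)-f(X,0)+\Big\{\frac{T}{e(X)}-\frac{1-T}{1-e(X)}\Big\}\{Y-f(X,T)\}. \tag{3}$$
Its bias is a product of the two model errors (Chernozhukov et al., 2018). Root-$N$ inference is possible with a sparse outcome model (Athey et al., 2018), a sparse propensity model (Wang and Shah, 2024), or either one (Liu et al., 2023).

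For general learners, Gu et al. (2026) and Gu (2026) show that the stochastic error of the learner need only enter squared. They treat partially linear models, with extensions to the ATE. Their bounds retain the approximation error of one nuisance function, or the product of the two. Under (1), both approximation errors can be of order one for any learnable class, so these bounds do not give consistency.

**Representations of the confounding.** Decomposing features into instrumental, confounding and adjustment factors is a common modeling idea (Hassanpour and Greiner, 2020; Zhang et al., 2021). Definition 1 is a version of it. Collaborative double robustness (van der Laan and Gruber, 2010) and deconfounding scores (D'Amour and Franks, 2021; Clivio et al., 2026) show that an adjustment can be valid without capturing either nuisance function. Small separators also appear in graph selection (Anandkumar et al., 2012). Our subject is the statistical cost of not knowing such a representation.

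**Prediction and minimax arguments.** We borrow five tools:

- the information bound on Bayesian prediction error, as used by Yang and Barron (1999);
- the minimax passage from Bayesian to worst-case forecasts, as in Hart's proof of calibration (see Foster and Vohra, 1998) and in Sandroni (2003);
- variance-stabilized sequential scores (Luedtke and van der Laan, 2016);
- conditioning with a bounded potential, as in correlation rounding (Raghavendra and Tan, 2012);
- the hidden-confounding construction of Robins and Ritov (1997).

The new step is to show that posterior prediction inherits separation at a fast rate (Lemmas 3 and 4).

## 3 LEARNING WITH AN UNKNOWN DISENTANGLED REPRESENTATION

### 3.1 Proposal: Predicting Without Selecting a Representation

Suppose for now that $(P,\Phi)$ is drawn from a known prior. An *analyst* predicts each unit's treatment and outcome from its covariates and the earlier units. An *oracle* does the same, but is told $\Phi$ and the rounded probabilities of the bottleneck cells. Both may predict poorly. Their predictions are nevertheless close to each other, because the oracle has received little extra information.

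The oracle's treatment prediction almost ignores $A$. Under (1), a unit's own outcome block says no more about its treatment than the outcome block of another unit in the same cell. The total value of seeing further units is bounded, since prediction error cannot fall below zero. Likewise, the oracle's outcome prediction almost ignores $B$.

For predictions with this structure, the bias of (3) involves only the average residuals in the $d$ cells, and these are small. The analyst therefore obtains a nearly unbiased score without identifying $\Phi$.

### 3.2 Construction of the Estimator

**Algorithm 1 (Sequential predictive adjustment).** The input is a finitely supported prior.

1. For $m=0,\dots,N-1$, let $\bar Q_m$ be the posterior predictive law of $Z_{m+1}$ given $Z_1,\dots,Z_m$.
2. Let $\bar e_m$ and $\bar f_m$ be the propensity score and outcome function of $\bar Q_m$. Set $\bar\varphi_m=\varphi(\bar e_m,\bar f_m)$ and $\omega_m=(\operatorname{Var}_{\bar Q_m}\bar\varphi_m)^{-1/2}$.
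3. Output
$$\hat\tau=\frac{\sum_m\omega_m\bar\varphi_m(Z_{m+1})}{\sum_m\omega_m},\qquad \hat\sigma=\frac{N}{\sum_m\omega_m}.$$

We show that for every prior, Algorithm 1 performs well on average under that prior. The minimax theorem then gives a single, possibly randomized, estimator that performs well at every $P$. It depends only on $N$, $\eta$, $\nu$ and the candidate class. All guarantees below are frequentist.

### 3.3 Theoretical Properties

Proofs are in the Supplementary Materials. Throughout, $c_\eta$ and the constants in $\lesssim$ depend only on $\eta$. Let $\sigma_\eta^2=1/\{4\eta(1-\eta)\}$, let $\mathcal N$ be standard normal, and let $W_1$ be the Wasserstein distance between laws.

**Theorem 1 (Oracle inequality and normality).** *Let $\mathcal R$ be a countable class of representations, with description lengths satisfying $\sum_{\Phi\in\mathcal R}e^{-\ell(\Phi)}\le1$. Define*
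$$\Lambda(P)=\inf_{\Phi\in\mathcal R}\{\ell(\Phi)+d_\Phi\log N+N\varepsilon(P,\Phi)\}.$$
*There is an estimator $(\hat\tau,\hat\sigma)$ with $\sqrt\eta\le\hat\sigma\le\sigma_\eta$ such that, for every $P$ satisfying Assumption 1,*
$$W_1\Big(\frac{\sqrt N(\hat\tau-\tau)}{\hat\sigma},\ \mathcal N\Big)\le c_\eta\Big\{N^{-1/40}+\frac{\Lambda(P)}{\sqrt N}\Big\}. \tag{4}$$
*In particular,*
$$E_P|\hat\tau-\tau|\le\frac{\sigma_\eta}{\sqrt N}\Big(\sqrt{2/\pi}+c_\eta N^{-1/40}\Big)+c_\eta\sigma_\eta\frac{\Lambda(P)}{N}. \tag{5}$$

If one of $M$ candidates with $d$-valued bottlenecks separates $P$, we may take $\ell=\log M$, so $\Lambda\le\log M+d\log N$. The interval $\hat\tau\pm z_{1-\alpha/2}\hat\sigma/\sqrt N$ has asymptotically exact coverage, uniformly over classes on which $\Lambda=o(\sqrt N)$. The estimator adapts to the complexity of the encoder and the resolution of the bottleneck.

Our second theorem concerns the original coordinates $X=(X_1,\dots,X_p)$, with $p\ge2$. Give each coordinate a fixed $r$-level quantizer. A *$k$-partition* divides the coordinates into $(A,B,C)$ with at most $k$ in $C$, and takes $q$ to be the quantized $C$. There are at least $2^p$ such partitions, so Theorem 1 gives no uniform guarantee when $p>N$.

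**Theorem 2 (Unknown separator).** *For each $k\ge1$ there is an estimator such that, for every $P$ satisfying Assumption 1 and every $k$-partition $\Phi$,*
$$E_P|\hat\tau-\tau|\lesssim\sqrt{\frac kN}+\frac{k\log p+r^k\log N}{N}+\varepsilon(P,\Phi).$$

No functional form, sparsity or eigenvalue condition is imposed. For binary covariates and a separator of fixed size, the rate is $N^{-1/2}$ whenever $\log p=O(\sqrt N)$.

**Theorem 3 (Optimality).** *Let $X\in\{-1,1\}^M$ with $M\ge2$. Let $\Phi_j$ have constant $A$, $B=X_{-j}$ and $q=C=X_j$. Over the laws that satisfy Assumption 1 and are separated by some $\Phi_j$,*
$$\inf_{\hat\tau}\sup_PE_P|\hat\tau-\tau|\asymp\min\Big\{1,\ \frac1{\sqrt N}+\frac{\log M}{N}\Big\}.$$
*If $\log M=o(\sqrt N)$, this minimax risk equals $\{1+o(1)\}\,\sigma_\eta\sqrt{2/(\pi N)}$.*

Thus Theorem 1 has the optimal leading constant and the optimal dependence on $M$. The $\Phi_j$ are $1$-partitions, so Theorem 2 is rate-optimal for fixed $k$ and $r$ when the defect is zero. Some dependence on $d$ is also unavoidable: Zeng et al. (2024) give a root-mean-square lower bound of order $d/(N\log N)$ for a known $d$-valued confounder.

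The last theorem concerns encoders that keep a valid summary and discard the rest.

**Theorem 4 (Invertibility cannot be dropped).** *Let $X=(X_0,U)$ be uniform on $\{-1,1\}\times[0,1]$, and let $Y$ be binary. Consider the laws that satisfy Assumption 1, are ignorable given $X$, and satisfy*
$$\{Y(0),Y(1)\}\perp\!\!\!\perp T\qquad\text{or}\qquad\{Y(0),Y(1)\}\perp\!\!\!\perp T\mid X_0.$$
*For every $N$ and every estimator, $\sup_PE_P|\hat\tau-\tau|\ge1/30$.*

Each alternative is condition (1) with constant $A$ and $B$, and each alone permits root-$N$ estimation. Only injectivity is missing. The blocks $A$ and $B$ are not needed to adjust for a known bottleneck, but accounting for them makes it possible to use an unknown one.

## 4 EXAMPLES

**Classical double robustness.** Given a $d$-valued summary $s(X)$, include both $(A,B,C)=(\text{constant},X,s(X))$ and $(X,\text{constant},s(X))$. The first covers prognostic scores (Hansen, 2008), and the second covers balancing scores (Rosenbaum and Rubin, 1983). These are the two extreme positions of the bottleneck. Theorem 1 also allows every position between them.

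**Invertible networks with a continuous bottleneck.** Suppose an invertible network described by $L$ bits separates $P$, with $C\in[0,1]^k$. Suppose also that $\mathcal L(T,B\mid C=c)$ and $\mathcal L(Y(t),A\mid C=c)$ are Lipschitz in $c$ for the metric $H$. By convexity of $H^2$, a regular grid with $d$ cells has defect $O(d^{-2/k})$. Optimizing over $d$ in (5) gives error
$$O\{N^{-1/2}+L/N+(\log N/N)^{2/(k+2)}\}.$$
For a scalar bottleneck, normal inference is valid whenever $L=o(\sqrt N)$.

**Overlapping supports.** Take independent binary features, with ignorability given $X$. Let the law of the potential outcomes depend arbitrarily on one set of features, and the propensity score on another. If the two sets share at most $k$ features, Theorem 2 applies with zero defect, however large the sets are. This is a nonparametric, independent-feature version of the simulation design of Zeng et al. (2020).

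## 5 CONCLUSIONS

The ATE can be estimated at the parametric rate through an unknown disentangled representation, even when neither nuisance function is learnable. The main open problem is to attain these guarantees with an efficient algorithm. It also remains to close the logarithmic gap in $d$, and to decide whether Theorem 2 admits a normal limit or holds without the factor $\sqrt k$.

---

# Supplementary Materials

## 1 THEOREM PROOFS

### 1.1 Two Elementary Lemmas

Write $Qh=\int h\,dQ$ and $\|h\|_Q^2=Qh^2$. We use $H^2\le\mathrm{KL}$ and the Cauchy–Schwarz bound
$$|Qh-Q'h|\le H(Q,Q')(\|h\|_Q+\|h\|_{Q'}). \tag{6}$$

**Lemma 1.** *Let $V$ and $g$ take values in $[0,1]$, with $g$ measurable for a $\sigma$-field $\mathcal H$. Then*
$$\|E_Q(V\mid\mathcal H)-g\|_Q\le\|E_{Q'}(V\mid\mathcal H)-g\|_{Q'}+3H(Q,Q').$$

**Proof:** Call the two norms $a$ and $a'$. Take $h=E_Q(V\mid\mathcal H)-g$ with $|h|\le1$ everywhere. The triangle inequality gives $\|h\|_{Q'}\le a+H$. By (6),
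$$a^2=Q\{(V-g)h\}\le a'(a+H)+H(2a+H)\le(a'+2H)(a+H).$$
Since $(a-H)(a+H)\le a^2$, we get $a-H\le a'+2H$. ∎

**Lemma 2.** *Let $Q$ have propensity score $\tilde e\in[\eta,1-\eta]$ and outcome function $\tilde f$. For $e\in[\eta,1-\eta]$ and $f\in[0,1]$, put $D=\varphi(e,f)-\varphi(\tilde e,\tilde f)$. Then*
$$|QD|+QD^2\lesssim Q(e-\tilde e)^2+Q(f-\tilde f)^2,$$
*where $f$ and $\tilde f$ are evaluated at $(X,T)$. Moreover,*
$$Q\operatorname{Var}_Q(Y\mid X,T)\le\operatorname{Var}_Q\varphi(\tilde e,\tilde f)\le\sigma_\eta^2.$$

**Proof:** Write $f_t=f(\cdot,t)$. Conditioning on $X$ gives
$$QD=Q\Big[(\tilde e-e)\Big\{\frac{\tilde f_1-f_1}{e}+\frac{\tilde f_0-f_0}{1-e}\Big\}\Big].$$
The score is Lipschitz in $(e,f_0,f_1)$, and overlap gives $Q(f_t-\tilde f_t)^2\le Q(f-\tilde f)^2/\eta$. This proves the first claim.

Next,
$$\operatorname{Var}_Q\varphi(\tilde e,\tilde f)=Q\Big\{\frac{\operatorname{Var}_Q(Y\mid X,T=1)}{\tilde e}+\frac{\operatorname{Var}_Q(Y\mid X,T=0)}{1-\tilde e}\Big\}+\operatorname{Var}_Q(\tilde f_1-\tilde f_0).$$
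The lower bound follows. For the upper bound, put $u_t=\tilde f_t-1/2$. Use $\operatorname{Var}_Q(Y\mid X,T=t)\le1/4-u_t^2$ and $(u_1-u_0)^2\le u_1^2/\tilde e+u_0^2/(1-\tilde e)$. ∎

### 1.2 Posterior Prediction Inherits Separation

Draw $\theta=(P,\Phi)$ from a finitely supported prior whose laws $P$ satisfy Assumption 1. Given $\theta$, draw $Z_1,\dots,Z_N$ and a test unit $Z^*$ independently from $P$. Let $\mathcal F_m=\sigma(Z_1,\dots,Z_m)$.

The symbol $\mathbb E$ averages over everything, including $\theta$. Thus $\tau$, $d$ and $\varepsilon=\varepsilon(P,\Phi)$ are random. The symbols $P$ and $E_P$ integrate over one fresh unit, holding $\theta$ and the earlier data fixed. Sums over $m$ run from $0$ to $N-1$ unless stated otherwise.

We treat two prediction tasks together:

| Task | Response $V$ | Own block $O$ | Cell $G$ | Remaining variables $R$ |
|---|---|---|---|---|
| Treatment | $T$ | $B$ | $q$ | $(A,C)$ |
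| Outcome | $Y$ | $A$ | $(q,T)$ | $(B,C)$ |

By (2), in either task
$$E_P\,H^2\{\mathcal L(V,O\mid R,G),\mathcal L(V,O\mid G)\}\le\varepsilon. \tag{7}$$

Let $\pi(j)=P(G=j)$, and let $w(j)$ be the smallest positive multiple of $1/N$ that is at least $\pi(j)$. Over both tasks, the table $w$ has $3d$ entries, each with at most $N$ possible values. In either task,
$$P\{1/w(G)\}\le2d,\qquad P\{1-\pi(G)/w(G)\}\le\sum_j\{w(j)-\pi(j)\}\le2d/N. \tag{8}$$

An *oracle* consists of a filtration $(\mathcal G_m)_{m\le N}$ and covariate maps $A_m,B_m$ with these properties:

- $\mathcal F_m\subset\mathcal G_m\subset\sigma(\theta,\mathcal F_m)$.
- The maps $C$ and $q$, the number $d$ and the table $w$ are $\mathcal G_0$-measurable.
- The maps $A_m,B_m$ are $\mathcal G_m$-measurable choices from a finite list.
- $A_m$ is a function of $A_{m+1}$, and $A_N$ is a function of $A$. The same holds for $B$.

Theorem 1 uses $A_m=A$ and $B_m=B$. Growing blocks are needed only for Theorem 2.

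Let $O_m,R_m$ be the table entries with $A_m,B_m$ in place of $A,B$. Define the $\mathcal G_m$-measurable prediction functions
$$g_m(O_m^*,G^*)=\mathbb E(V^*\mid O_m^*,G^*,\mathcal G_m),\qquad \tilde g_m(O_m^*,G^*,R_m^*)=\mathbb E(V^*\mid O_m^*,G^*,R_m^*,\mathcal G_m).$$
We call them $e_m,\tilde e_m$ in the treatment task and $f_m,\tilde f_m$ in the outcome task. Predictive laws are finite mixtures, so jointly measurable versions exist. Mixtures preserve overlap, so we take all propensity predictions in $[\eta,1-\eta]$ and all outcome predictions in $[0,1]$. Inside $\mathbb E$, functions are evaluated at $Z^*$ unless stated otherwise.

The sequence $g_m(O_m^*,G^*)$ is a martingale for $\sigma(\mathcal G_m,O_m^*,G^*)$, and $w(G^*)$ is known at time zero. Put $a_0=\mathbb E\{1/w(G^*)\}$. For $i\ge1$ put $a_i=\mathbb E\{(g_i-g_{i-1})^2/w(G^*)\}$, and for $i<0$ put $a_i=0$. Orthogonality of increments and (8) give
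$$\mathbb E\frac{(g_t-g_s)^2}{w(G^*)}=\sum_{s<i\le t}a_i\quad(0\le s\le t),\qquad\sum_{i=0}^Na_i\le2a_0\le4\,\mathbb Ed. \tag{9}$$

**Lemma 3 (The other block is almost ignored).** *In either task,*
$$\sum_m\mathbb E(\tilde g_m-g_m)^2\lesssim\mathbb E(d+N\varepsilon).$$

**Proof:** Fix $m$. Let $\mathbb E^\circ$ refer to the experiment in which $R_m^*$ is redrawn from its $P$-law given $G^*$, independently of $(V^*,O_m^*)$. By (7) and data processing, the two joint laws of $(\theta,Z_1,\dots,Z_m,V^*,O_m^*,G^*,R_m^*)$ are at squared Hellinger distance at most $\mathbb E\varepsilon$. Set
$$h(O_m^*,G^*,R_m^*)=\mathbb E^\circ(V^*\mid O_m^*,G^*,R_m^*,\mathcal G_m)-g_m,\qquad|h|\le1.$$
Lemma 1 gives
$$\mathbb E(\tilde g_m-g_m)^2\le2\,\mathbb E^\circ h^2+18\,\mathbb E\varepsilon. \tag{10}$$

The next observation can simulate the redraw. Let $(G',R_m')$ be computed from $Z_{m+1}$, and put
$$h'=h(O_m^*,G^*,R_m')\,1\{G'=G^*\}.$$
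Given $(\theta,\mathcal F_m,Z^*)$, the cells match with probability $\pi(G^*)$. On that event, $R_m'$ has the redrawn law. Hence
$$\mathbb E\frac{(V^*-g_m)h'}{w(G^*)}=\mathbb E^\circ\Big\{(V^*-g_m)h\,\frac{\pi(G^*)}{w(G^*)}\Big\}\ge\mathbb E^\circ h^2-\frac{2\,\mathbb Ed}{N},$$
where the inequality uses (8). In the same way, $\mathbb E\{h'^2/w(G^*)\}\le\mathbb E^\circ h^2$.

The variable $h'/w(G^*)$ is measurable for $\sigma(\mathcal G_{m+1},O_{m+1}^*,G^*)$. We may therefore replace $V^*$ by $g_{m+1}$ on the left. Cauchy–Schwarz yields
$$\mathbb E^\circ h^2\le\sqrt{a_{m+1}\,\mathbb E^\circ h^2}+2\,\mathbb Ed/N.$$
So $\mathbb E^\circ h^2\le a_{m+1}+4\,\mathbb Ed/N$. Substitute in (10) and sum using (9). ∎

**Lemma 4 (Residuals are balanced at the bottleneck).** *Let $\rho_m=Y-f_m$ in the outcome task. In the treatment task, let $\rho_m$ be either $T/e_m-1$ or $(1-T)/(1-e_m)-1$. Then*
$$\sum_m\mathbb E\,\|E_P(\rho_m\mid R,G)\|_P^2\lesssim\mathbb E(d\log N+N\varepsilon).$$

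**Proof:** The residual is a bounded function of $(V,O,G)$. Put $F_m(j)=P(\rho_m1\{G=j\})$. By (6) and (7), and then by (8),
$$\|E_P(\rho_m\mid R,G)\|_P^2\lesssim\|E_P(\rho_m\mid G)\|_P^2+\varepsilon\lesssim\sum_j\frac{F_m(j)^2}{w(j)}+\frac dN+\varepsilon. \tag{11}$$
The definition of $g_m$ gives $\mathbb E\{F_m(j)\mid\mathcal G_m\}=0$. Thus, for every bounded $\mathcal G_m$-measurable $\hat F_m$,
$$\mathbb E\sum_j\frac{F_m(j)^2}{w(j)}\le\mathbb E\sum_j\frac{\{F_m(j)-\hat F_m(j)\}^2}{w(j)}. \tag{12}$$

We construct $\hat F_m$ by estimating each change in the residual from the observations that follow it. Let $L=\lfloor\log_2(m+1)\rfloor$ and $t_l=m+1-2^l$. Set $\rho_t=0$ for $t<0$. Then
$$\rho_m=\sum_{l=0}^LD_l,\qquad D_l=\rho_{t_l}-\rho_{t_{l+1}}.$$
Define
$$\hat F_m(j)=\sum_{l=1}^L\frac1{2^{l-1}}\sum_{t_l<i\le t_{l-1}}D_l(Z_i)\,1\{G(Z_i)=j\}.$$
The blocks of observations are disjoint, block $l$ has $2^{l-1}$ units, and $D_l$ is determined before its block begins. The centered summands are therefore martingale differences for $\sigma(\theta,\mathcal F_i)$. For the omitted term $l=0$, use $\{P(D_01\{G=j\})\}^2\le P(D_0^21\{G=j\})$.

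It follows that the right side of (12) is at most
$$4\sum_{l=0}^L2^{-l}\,\mathbb E\frac{D_l^2}{w(G^*)}\lesssim\sum_{l=0}^L2^{-l}\sum_{t_{l+1}<i\le t_l}a_i.$$
For $l<L$, this step uses (9) and the Lipschitz dependence of $\rho_m$ on $g_m$. For $l=L$, it uses boundedness and the term $a_0$.

As $m$ varies, each $a_i$ appears at most $2^l$ times at level $l$. The sum over $m$ is thus $\lesssim(1+\log_2N)\sum_ia_i\lesssim\mathbb Ed\,\log N$. Combine this with (11). ∎

### 1.3 Comparing the Analyst with the Oracle

Let $\bar e_m\in[\eta,1-\eta]$ and $\bar f_m\in[0,1]$ be $\mathcal F_m$-measurable predictions that depend on $X$ only through $(A_m,B_m,C)$. Put $\bar\varphi_m=\varphi(\bar e_m,\bar f_m)$ and $\varphi_m=\varphi(e_m,f_m)$. Decompose
$$\bar\varphi_m(Z_{m+1})-\tau=\xi_m+b_m+\delta_m, \tag{13}$$
where
$$\xi_m=\varphi_m(Z_{m+1})-P\varphi_m,\qquad b_m=P\varphi_m-\tau,\qquad\delta_m=(\bar\varphi_m-\varphi_m)(Z_{m+1}).$$
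Given $\theta$, the $\xi_m$ are bounded martingale differences. Define
$$\Gamma=\mathbb E(d\log N+N\varepsilon)+\sum_m\mathbb E\{(\bar e_m-\tilde e_m)^2+(\bar f_m-\tilde f_m)^2\}. \tag{14}$$
Note that $\Gamma\ge1$.

**Lemma 5.** *We have $\sum_m\mathbb E(|b_m|+\delta_m^2)\lesssim\Gamma$. For every $n\le N$ and all $\mathcal F_m$-measurable weights with $|\omega_m|\lesssim1$,*
$$\mathbb E\Big|\sum_{m<n}\omega_m(b_m+\delta_m)\Big|\lesssim\Gamma.$$

**Proof:** The treated arm contributes $E_P[(T/e_m-1)\{Y(1)-f_m(\cdot,1)\}]$ to $b_m$. The first factor is a function of $(T,B,C)$, and the second is a function of $(Y(1),A,C)$. Let $u(C)$ and $v(C)$ be their conditional means given $C$. Replacing $P$ by $P'$ shows that this contribution is $P(uv)+O(\varepsilon_0)$.

By Jensen's inequality, $\|u\|_P^2$ is at most the treatment-task quantity in Lemma 4. For $v$, overlap gives
$$\eta\|v\|_P^2\le E_{P'}[T\{Y(1)-f_m(\cdot,1)\}v]\le\|E_P(Y-f_m\mid T,B,C)\|_P\,\|v\|_P+2\varepsilon_0.$$
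So $\|v\|_P^2$ is at most a constant times the sum of $\varepsilon_0$ and the outcome-task quantity. The control arm is symmetric. Lemma 4 now gives $\sum_m\mathbb E|b_m|\lesssim\Gamma$.

Let $Q_m$ be the law of $Z_{m+1}$ given $\mathcal G_m$. With covariates $(A_m,B_m,C)$, its regression functions are $\tilde e_m$ and $\tilde f_m$. Apply Lemma 2 under $Q_m$ to both $\bar\varphi_m$ and $\varphi_m$, and then use Lemma 3:
$$\sum_m\mathbb E\{|\mathbb E(\delta_m\mid\mathcal G_m)|+\delta_m^2\}\lesssim\Gamma.$$
The variables $\delta_m-\mathbb E(\delta_m\mid\mathcal G_m)$ are martingale differences for the oracle's filtration. Their weighted sum therefore has $L^1$ norm $\lesssim\sqrt\Gamma\le\Gamma$. ∎

Taking $\omega_m=1$ in (13) gives, for $1\le n\le N$,
$$\mathbb E\Big|\frac1n\sum_{m<n}\bar\varphi_m(Z_{m+1})-\tau\Big|\lesssim\frac1{\sqrt n}+\frac\Gamma n. \tag{15}$$

### 1.4 Proof of Theorem 1

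**(a) The oracle has little extra information.** Fix a finite prior on $(P,\Phi)$ with $\Phi\in\mathcal R$, and run Algorithm 1. Take
$$J=(\Phi,w),\qquad\mathcal G_m=\sigma(J,\mathcal F_m),\qquad A_m=A,\qquad B_m=B.$$
Injectivity makes $\bar e_m$ and $\bar f_m(\cdot,t)$ functions of $(A,B,C)$, as Section 1.3 requires.

Lemma 1, with $Q=Q_m$ and $Q'=\bar Q_m$, bounds the sum in (14) by a constant times
$$\sum_m\mathbb E\,\mathrm{KL}(Q_m\,\|\,\bar Q_m)=I(J;Z_1,\dots,Z_N)\le\operatorname{Ent}(J)\le\mathbb E\{\ell(\Phi)+3d\log N\}.$$
The last step is Gibbs' inequality, since $\sum_Je^{-\ell(\Phi)}N^{-3d}\le1$. Writing $\Lambda_\theta=\ell(\Phi)+d\log N+N\varepsilon$, we obtain $\Gamma\lesssim\mathbb E\Lambda_\theta$.

**(b) Studentization.** The quantity $Q\operatorname{Var}_Q(Y\mid X,T)$ is a minimum of linear functionals of $Q$, so it is concave. By Assumption 1 and Lemma 2, $1/\omega_m\in[\sqrt\eta,\sigma_\eta]$. Hence $\hat\sigma$ lies in the same interval. By (13) and Lemma 5,
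$$\mathbb E\big|\sqrt N(\hat\tau-\tau)/\hat\sigma-S\big|\lesssim\Gamma/\sqrt N,\qquad S=N^{-1/2}\sum_m\omega_m\xi_m. \tag{16}$$

Let $v_N=N^{-1}\sum_m\omega_m^2\operatorname{Var}_P\varphi_m$ be the predictable variance of $S$. Put $\zeta_m=\bar\varphi_m(Z_{m+1})-\bar Q_m\bar\varphi_m$. We have
$$\mathbb E(\omega_m^2\zeta_m^2\mid\mathcal F_m)=1,\qquad\mathbb E(\xi_m^2\mid\theta,\mathcal F_m)=\operatorname{Var}_P\varphi_m.$$
All these variables are bounded. Orthogonality of martingale differences in each filtration therefore gives
$$\mathbb E|v_N-1|\lesssim N^{-1/2}+N^{-1}\sum_m\mathbb E|\zeta_m-\xi_m|.$$
Since $\mathbb E(\xi_m\mid\mathcal F_m)=0$, (13) implies
$$\mathbb E|\zeta_m-\xi_m|\le\mathbb E|\tau-\mathbb E(\tau\mid\mathcal F_m)|+2\,\mathbb E|b_m|+2\,\mathbb E|\delta_m|.$$
The first term is at most $2$, and at most twice the $L^1$ error of any $\mathcal F_m$-measurable estimator. By (15) it is $\lesssim\sqrt{\Gamma/(m+1)}$. By Lemma 5 and boundedness, the other two terms average to $O(\sqrt{\Gamma/N})$. As $v_N$ is bounded,
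$$\mathbb E(v_N-1)^2\lesssim\mathbb E|v_N-1|\lesssim\sqrt{\Gamma/N}. \tag{17}$$

**(c) Normal approximation.** We use the Heyde–Brown inequality in the form of Haeusler (1988, Theorem 1). For a sum of martingale differences $x_i$ with predictable variance $v$, the Kolmogorov distance to $\mathcal N$ is at most a universal constant times
$$\Big\{\sum_iEx_i^4+E(v-1)^2\Big\}^{1/5}.$$
Between laws with bounded second moments, $W_1$ is at most a constant times the square root of the Kolmogorov distance. This follows by integrating the difference of distribution functions and using Chebyshev's inequality in the tails.

Apply both facts to $S$ conditionally on $\theta$. Let $W(\theta)$ be the left side of (4) for Algorithm 1 under $P$. Then (16), (17) and Jensen's inequality give
$$\mathbb EW(\theta)\lesssim\frac\Gamma{\sqrt N}+\Big(\frac\Gamma N\Big)^{1/20}\lesssim N^{-1/40}+\frac{\mathbb E\Lambda_\theta}{\sqrt N}. \tag{18}$$
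The last step uses $(\Gamma/N)^{1/20}=N^{-1/40}(\Gamma/\sqrt N)^{1/20}$.

**(d) Removing the prior.** Consider randomized rules with values in the compact set $[-1-1/\eta,\,1+1/\eta]\times[\sqrt\eta,\sigma_\eta]$. In a dominated experiment these rules form a convex, weakly compact set, and the risk under any continuous loss is affine and continuous (Strasser, 1985, Sections 42–43).

Let nature choose $(P,\Phi,h)$, with $h$ a $1$-Lipschitz function, and receive
$$E\,h\{\sqrt N(\hat\tau-\tau)/\hat\sigma\}-E\,h(\mathcal N)-c_\eta(N^{-1/40}+\Lambda_\theta/\sqrt N),$$
where the data are drawn from $P$. For $c_\eta$ large enough, (18) shows that every finite mixture of nature's choices admits a rule with nonpositive average payoff.

Fan's (1953) minimax theorem allows the minimum and supremum to be exchanged for a bi-affine payoff that is continuous on a compact convex set of rules. Hence one rule has nonpositive payoff against every $(P,\Phi,h)$. Taking the supremum over $h$ and the infimum over $\Phi$ proves (4). Taking $h(x)=|x|$ and using $\hat\sigma\le\sigma_\eta$ proves (5). ∎

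### 1.5 Proof of Theorem 2

Fix a finite prior on $P$ and $k$-partitions, and let $\lambda=\sqrt{k/N}$. The analyst will use a growing set of coordinates. The oracle will be told the sides of those coordinates only.

**(a) The analyst's coordinates.** For $S\subset\{1,\dots,p\}$, define
$$L_m(S)=\min_e\bar Q_m\{T-e(X_S)\}^2+\min_f\bar Q_m\{Y-f(X_S,T)\}^2\in[0,1/2].$$
Start from $S_{-1}=\varnothing$. Obtain $S_m$ from $S_{m-1}$ by repeatedly adding at most $k$ coordinates, as long as some such addition lowers $L_m$ by more than $\lambda$. Break ties by a fixed rule. Let $\bar e_m,\bar f_m$ be the regression functions of $\bar Q_m$ on $S_m$.

Since $\mathbb E(\bar Q_{m+1}\mid\mathcal F_m)=\bar Q_m$, concavity gives $\mathbb EL_{m+1}(S_m)\le\mathbb EL_m(S_m)$. The expected total number of additions is thus at most $1/(2\lambda)$, and
$$\mathbb E|S_N|\le k/(2\lambda).$$

**(b) The oracle's information.** Let $J_m$ record the coordinates forming $C$, the table $w$, and the side of each coordinate in $S_m$. Put $\mathcal G_m=\sigma(J_m,\mathcal F_m)$. Let $A_m,B_m$ be the parts of $A,B$ indexed by $S_m$. These choices define an oracle.

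Each newly added coordinate costs at most one bit, so
$$\operatorname{Ent}(J_{m+1}\mid\mathcal F_{m+1})\le\operatorname{Ent}(J_m\mid\mathcal F_{m+1})+\mathbb E|S_{m+1}\setminus S_m|\log2.$$
Also $\mathbb E\,\mathrm{KL}(Q_m\|\bar Q_m)=\operatorname{Ent}(J_m\mid\mathcal F_m)-\operatorname{Ent}(J_m\mid\mathcal F_{m+1})$. Telescoping yields
$$\sum_m\mathbb E\,\mathrm{KL}(Q_m\|\bar Q_m)\le k\log(p+1)+3r^k\log N+\mathbb E|S_N|\log2.$$

**(c) Conclusion.** By the stopping rule, adding the coordinates of $C$ to $S_m$ lowers $L_m$ by at most $\lambda$, whatever $C$ is. This decrease equals the sum of the squared $L^2(\bar Q_m)$ distances between the old and new regression functions.

Apply Lemma 1 with $Q=Q_m$, $Q'=\bar Q_m$ and $\mathcal H=\sigma(X_{S_m},C)$, adding $T$ to $\mathcal H$ for the outcome task. This gives
$$Q_m(\bar e_m-\tilde e_m)^2+Q_m(\bar f_m-\tilde f_m)^2\lesssim\lambda+\mathrm{KL}(Q_m\|\bar Q_m).$$
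Therefore
$$\Gamma\lesssim N\lambda+k/\lambda+k\log p+r^k\log N+N\,\mathbb E\varepsilon.$$
Now (15) with $n=N$ proves the stated bound on average under the prior. Step (d) of Section 1.4 removes the prior, with payoff equal to the absolute-error risk minus the stated bound. ∎

### 1.6 Proof of Theorem 3

The upper bounds follow from (5) with $\Lambda\le\log M+2\log N$, and from the estimator $\hat\tau=0$.

For the lower bounds, put $T'=2T-1$ and $Y'=2Y-1$. Under $P_0$, let all coordinates of $(X,T',Y')$ be independent fair signs, with $\tau=0$. Let $P_j$ have observed-data density
$$1+aX_j(T'+Y')$$
relative to $P_0$, where $a\le1/4$. Generate the potential outcomes from $\mathcal L(Y\mid X_j,T=t)$, independently of $(T,X_{-j})$ given $X_j$. Then $\Phi_j$ separates $P_j$.

For signs $x$ and $s$,
$$P_j(T'=s\mid X_j=x)=\frac{1+axs}2,\qquad E_j(Y'\mid X_j=x,T'=s)=\frac{ax}{1+axs}.$$
Assumption 1 follows, and $\tau(P_j)=-a^2/(1-a^2)$.

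Different likelihood ratios have inner product $1$ under $P_0$. Hence
$$\chi^2\Big(\frac1M\sum_jP_j^{\otimes N},\ P_0^{\otimes N}\Big)=\frac{(1+2a^2)^N-1}{M}.$$
Choose $a^2=\min\{1/16,\log(1+M)/(2N)\}$. The divergence is then at most $1$, so the total variation distance is at most $1/2$. The risk at $P_0$ and the average risk over the $P_j$ must sum to at least $a^2/2$.

Next let $X$ be uniform and independent of all other variables. Randomize $T$ with probability $\eta$, and let the potential outcomes be Bernoulli. Comparing treated means $1/2$ and $1/2+1/(4\sqrt N)$ gives a lower bound of order $N^{-1/2}$.

At means $(1/2,1/2)$, the information bound for $\tau$ in this two-parameter model is $1/(4\eta)+1/\{4(1-\eta)\}=\sigma_\eta^2$. The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) bounds the lower limit of $\sqrt N$ times the minimax risk from below by $\sigma_\eta E|\mathcal N|=\sigma_\eta\sqrt{2/\pi}$. ∎

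### 1.7 Proof of Theorem 4

Divide $[0,1]$ into $2L$ equal intervals. Let $s(U)$ equal $+1$ on $L$ of them and $-1$ on the rest. Define $P_s$ by taking $Y(0)=Y(1)=Y$ and making $T$ and $Y$ independent given $X$, with
$$E(T'\mid X)=\frac{X_0+s(U)}4,\qquad E(Y'\mid X)=\frac{X_0-s(U)}4.$$
Then $ET'=EY'=E(T'Y')=0$. Since both variables are binary, $T$ is independent of the potential outcomes. Assumption 1 and ignorability hold, so $P_s$ belongs to the model, and $\tau(P_s)=0$.

The law of $(X_0,T,Y)$ does not depend on $s$. Let $P_*$ have that law, with $U$ independent of everything else and with potential outcomes independent of $T$ given $X_0$. This law also belongs to the model, and
$$\tau(P_*)=E\,\frac{\operatorname{Cov}(T',Y'\mid X_0)}{\operatorname{Var}(T'\mid X_0)}=\frac{-1/16}{15/16}=-\frac1{15}.$$

Choose $s$ uniformly among the balanced sign patterns, fix $N$, and let $L\to\infty$. With probability tending to one, $U_1,\dots,U_N$ fall in distinct intervals. Given such positions, the signs $s(U_i)$ are draws without replacement from a balanced urn, and they converge in total variation to independent fair signs.

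The mixture of the observed-data laws $P_s^{\otimes N}$ therefore converges in total variation to $P_*^{\otimes N}$. The two targets differ by $1/15$, so every estimator has worst-case risk at least $1/30$. ∎
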